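# Turning a Simplex Inside Out With Two Hidden Layers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Take $2d+1$ points in general position in $\mathbb R^d$, $d\ge2$. Suppose that $d$ of them span a facet of the convex hull and that the others lie at distinct heights above it. Alltop proved that a piecewise linear network with two hidden layers of width $d$ can send the latter points to the vertices of a simplex and the facet points to its interior. We give a short proof in which the network is written down directly, with one small parameter. The proof also shows that the simplex and the points inside it may be prescribed arbitrarily within the open output cube.

## 1. INTRODUCTION

A piecewise linear network (PLN) alternates affine mappings with coordinate-wise truncation. Invertible affine mappings preserve the distinction between the extreme points and the interior points of a finite set, but truncation need not. How far can a network of given dimensions rearrange these points, and how are suitable weights to be found?

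Reference 1, by Alltop, studies this question for a simplex in $\mathbb R^d$ containing $d$ further points. It shows that one hidden layer of width $d$ cannot exchange these points with $d$ of the vertices. Its main result, Theorem 2, shows that two such layers can exchange their interior and extreme roles, under the hypotheses given in our abstract. The proof starts from a lemma on networks with scalar input, and builds a preliminary network that collapses the facet to a point. It then perturbs the first layer twice and controls the effect with four error estimates. We know of no other proof.

The proof given here chooses the outputs first and attains them exactly. It consists of three formulas and their evaluation on the two kinds of input point. There is no preliminary network to repair, and no earlier result on networks is used.

Several ingredients come from earlier work. From Reference 1 we keep the ordering of the points by height, the staircase simplex, and the use of a saturated neuron to treat the facet separately. Reference 2 isolates $d$ points in a thin slab about their hyperplane. Section 3 of Reference 3 fits arbitrary real values at such points by tilting the hyperplane slightly and dividing by the size of the tilt. What we add is a cancellation that lets the same $d$ neurons fit the facet and produce the staircase.

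The general interpolation theorem of Reference 4 (Theorem 3.1) does not reach these widths. It fits $N$ pairs with $m$-dimensional outputs when the hidden widths satisfy $4\lfloor L_1/2\rfloor\lfloor L_2/(2m)\rfloor\ge N$, and the left side vanishes for $L_2=m$.

Section 2 fixes notation, and Section 3 describes the idea. Section 4 recalls the obstruction for one hidden layer, gives a planar example, and proves the main theorem. Appendix A treats a variant with weaker hypotheses and unprescribed outputs. The main proof does not depend on it.

## 2. DEFINITIONS AND NOTATION

The neuron transfer function is

$$p(t)=\max(-1,\min(t,1)).$$

A neuron applies $p$ to an affine function of the preceding layer. A $(d,L_1,\dots,L_K,m)$-PLN has $d$ inputs, hidden layers of $L_1,\dots,L_K$ neurons, and $m$ outputs that are affine functions of the last hidden layer. Its mapping under the weight assignment $W$ is written $F_W$. All outputs of interest will lie in the interior of $I^d=[-1,1]^d$, so it makes no difference whether $p$ is also applied at the output layer.

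A set of more than $d$ points in $\mathbb R^d$ is in general position if every $d+1$ of them are affinely independent. For a finite set $Y$ contained in no hyperplane, $\operatorname{Conv}(Y)$ is its convex hull, $\operatorname{Ext}(Y)$ is the vertex set of the hull, and $\operatorname{Int}(Y)$ is the set of points of $Y$ interior to the hull.

## 3. SLABS AND STAIRCASES

For $0\le i\le d$, let

$$q_i=(\underbrace{1,\dots,1}_{i},\underbrace{-1,\dots,-1}_{d-i}).$$

The difference $q_i-q_{i-1}$ is twice the $i$th unit vector. Hence the $q_i$ are the vertices of a $d$-simplex $V\subset I^d$, which we call the staircase simplex.

A layer of $d$ steep neurons sends $d+1$ points of increasing height to $q_0,\dots,q_d$, if one neuron switches in each gap between heights. This will be our second hidden layer, and one neuron of the first layer will supply the height.

The facet points are steered by adding a correction to the input of each steep neuron. Each correction comes from a first-layer neuron that is affine on a slab about the facet and equals $-1$ at all the other points. This plan calls for $d+1$ first-layer neurons, which is one too many. A slight tilt of the height function makes two of the corrections coincide, and so saves a neuron.

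## 4. MAPPINGS THAT EXCHANGE INTERIOR AND EXTREME POINTS

We begin with the reason for using two hidden layers. The following statement and its argument are drawn from the proof of Theorem 1 in Reference 1.

### THEOREM 1

Let $X\subset\mathbb R^d$ be a finite set whose hull is a $d$-simplex. Let $F_W$ be the mapping of a $(d,d,d)$-PLN such that $F_W(X)$ lies in the interior of $I^d$ and in no hyperplane. Then at least two vertices of the simplex go to the boundary of $\operatorname{Conv}(F_W(X))$.

**Proof.** On $X$ we have $F_W=G\circ u$, where $u$ is the hidden layer and $G$ is affine. Since $F_W(X)$ lies in no hyperplane, $G$ is bijective and the coordinate $u_1$ is not constant on $X$. As a nondecreasing function of an affine function, $u_1$ attains its maximum and minimum over $X$ at vertices, which must be distinct. Their images lie on the boundary of $\operatorname{Conv}(u(X))$, and $G$ preserves this property. ∎

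### EXAMPLE 1

Write $(\xi,\eta)$ for a point of the plane, and consider the $(2,2,2,2)$-PLN

$$
\begin{aligned}
u_0&=p(-0.02\xi+\eta+0.02), & u_1&=p(0.06\xi-6\eta-0.05),\\
v_1&=p(75u_0+25u_1), & v_2&=p(50u_0+25u_1),
\end{aligned}
$$

$$F_W=(0.5v_1-0.25v_2-0.25,\;\;0.4v_2+0.4).$$

Table 1 shows that it exchanges the vertices $s_1,s_2$ of the triangle $s_1s_2t_2$ with the interior points $t_0,t_1$. By Theorem 1, no $(2,2,2)$-PLN realizes this table.

TABLE 1. Five Points Traced Through the Network.

| Input | $(u_0,u_1)$ | $(v_1,v_2)$ | Output |
|---|---|---|---|
| $s_1=(-0.5,\,0)$ | $(0.03,\,-0.08)$ | $(0.25,\,-0.5)$ | $t_0$ |
| $s_2=(0.5,\,0)$ | $(0.01,\,-0.02)$ | $(0.25,\,0)$ | $t_1$ |
| $t_0=(0,\,0.2)$ | $(0.22,\,-1)$ | $(-1,\,-1)$ | $s_1$ |
| $t_1=(-0.125,\,0.4)$ | $(0.4225,\,-1)$ | $(1,\,-1)$ | $s_2$ |
| $t_2=(0,\,0.8)$ | $(0.82,\,-1)$ | $(1,\,1)$ | $t_2$ |

These weights come from the proof of the next theorem. Its part (b) is Theorem 2 of Reference 1.

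### THEOREM 2

Let $d\ge2$, and let $X=S\cup T$ consist of $2d+1$ points in general position in $\mathbb R^d$, with $|S|=d$ and $|T|=d+1$. Assume that $S$ spans a facet of $\operatorname{Conv}(X)$, and that no line through two points of $T$ is parallel to the hyperplane of $S$.

**(a)** Let $y$ map $T$ onto the vertices of a $d$-simplex in the interior of $I^d$, and map $S$ anywhere into that simplex. Then some $(d,d,d,d)$-PLN satisfies $F_W=y$ on $X$.

**(b)** In particular, some $(d,d,d,d)$-PLN maps $X$ into the interior of $I^d$ with

$$F_W(S)=\operatorname{Int}(F_W(X)),\qquad F_W(T)=\operatorname{Ext}(F_W(X)).$$

**Proof.** By the hypotheses, the points of $T$ lie strictly on one side of the hyperplane of $S$, at distinct distances from it. So there are an affine function $h$ and a numbering $t_0,\dots,t_d$ of $T$ with

$$h=0\ \text{ on }S,\qquad 0<h(t_0)<\dots<h(t_d)<1.$$

Choose numbers $\lambda_0,\dots,\lambda_d$ with

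$$\lambda_0>\frac1{h(t_0)}>\lambda_1>\frac1{h(t_1)}>\dots>\lambda_d>\frac1{h(t_d)}.\tag{1}$$

Let $G$ be the affine bijection with $G(q_i)=y(t_i)$ for all $i$. Since $S$ is affinely independent, there is an affine mapping $c=(c_1,\dots,c_d)$ with $c(s)=G^{-1}(y(s))\in V$ for all $s\in S$. Define the affine function

$$a=\frac{c_1-c_2}{\lambda_1-\lambda_2}.$$

For $\varepsilon>0$ and $1\le j\le d$, put

$$
\begin{aligned}
u_0&=p\big(h+\varepsilon a\big),\\
u_j&=p\big(\varepsilon(c_j-\lambda_ja)-\lambda_0h\big),\\
v_j&=p\big((\lambda_ju_0+u_j)/\varepsilon\big),
\end{aligned}
$$

and let $F_W=G(v)$, where $v=(v_1,\dots,v_d)$. The choice of $a$ makes $u_1=u_2$ identically. The first hidden layer therefore needs only the $d$ neurons $u_0,u_2,\dots,u_d$, and the network is a $(d,d,d,d)$-PLN. We evaluate it at the finitely many points of $X$, taking $\varepsilon$ sufficiently small.

*At $s\in S$.* Here $h=0$, so the first layer does not truncate:

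$$u_0=\varepsilon a(s),\qquad u_j=\varepsilon\big(c_j(s)-\lambda_ja(s)\big).$$

Thus $v_j=p(c_j(s))=c_j(s)$, because $c(s)\in V\subset I^d$. Hence $F_W(s)=G(c(s))=y(s)$.

*At $t_i\in T$.* Here $0<h<1$ and $\lambda_0h>1$, so $u_0=h(t_i)+\varepsilon a(t_i)$ and $u_j=-1$ for $j\ge1$. Thus

$$v_j=p\left(\frac{\lambda_jh(t_i)-1}{\varepsilon}+\lambda_ja(t_i)\right).$$

By (1), the numerator is positive for $j\le i$ and negative for $j>i$. For small $\varepsilon$ this gives $v=q_i$, and hence $F_W(t_i)=y(t_i)$.

This proves (a). For (b), choose $y(S)$ in the interior of the simplex. ∎

### Remarks

Since the outputs are prescribed, those in (b) may be taken distinct and in general position. Part (a) concerns only assignments that send $T$ to the vertices. It does not assert that every set of $2d+1$ input/output pairs can be realized.

The condition $d\ge2$ is also assumed in Appendix B of Reference 1. It is necessary, because every $(1,1,1,1)$-PLN is monotone.

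Example 1 is the case $h=\eta$, $(\lambda_0,\lambda_1,\lambda_2)=(6,3,2)$, $\varepsilon=0.04$.

## 5. SUMMARY

Under Alltop's hypotheses, his theorem follows from one explicit weight assignment. On the facet, the tilt of the height function cancels and leaves the desired outputs. On the remaining points, the second hidden layer saturates at the vertices of the staircase simplex. Both effects are exact once the parameter is small, which removes the need for error estimates and allows the output simplex and the points within it to be specified in advance.

## Appendix A

## A VARIANT WITH TWO FIRST-LAYER NEURONS

When the outputs need not be prescribed, general position and distinct heights can both be dropped, and two neurons suffice in the first hidden layer.

### THEOREM 3

Let $d\ge2$, let $S$ be a finite subset of a hyperplane in $\mathbb R^d$, and let $T$ consist of $d+1$ points strictly on one side of that hyperplane. Then some $(d,2,d,d)$-PLN is one-to-one on $S\cup T$, maps $T$ onto the vertices of $\frac12V$, and maps $S$ into the interior of $\frac12V$.

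**Proof.** Take an affine $h$ with $h=0$ on $S$ and $0<h<1$ on $T$, and a number $\lambda_0$ with $\lambda_0h>1$ on $T$. Fix a point $\gamma$ interior to $V$. Take a linear function $\ell$ that is one-to-one on $S\cup T$, scaled so that the distinct points $\gamma+\ell(s)(1,\dots,1)$, $s\in S$, are all interior to $V$.

For small $\delta>0$, the function $g=h-\delta+\delta^2\ell$ is negative on $S$ and takes distinct values in $(0,1)$ on $T$. Fix such a $\delta$, number $T$ as $t_0,\dots,t_d$ by increasing $g$, and choose $\lambda_j$ with $1/g(t_{j-1})>\lambda_j>1/g(t_j)$ for $1\le j\le d$. Put

$$u_0=p(g-1),\qquad u_1=p(\varepsilon\ell-\lambda_0h),\qquad v_j=p\left(\gamma_j+\frac{\lambda_j(u_0+1)+u_1}{\varepsilon}\right),$$

and let $F_W=v/2$. Take $\varepsilon>0$ sufficiently small. At $s\in S$ we have $u_0=-1$ and $u_1=\varepsilon\ell(s)$, so $v=\gamma+\ell(s)(1,\dots,1)$. At $t_i$ we have $u_0+1=g(t_i)$ and $u_1=-1$. The numerator $\lambda_jg(t_i)-1$ is then positive for $j\le i$ and negative for $j>i$, so $v=q_i$. ∎
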